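# A Discrete Proof of the Log-Determinant Bound for Binary Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wainwright and Jordan bounded the log partition function of a binary Markov random field by the value of a strictly concave log-determinant program. Their argument converts the binary vector into a continuous one and invokes the maximum entropy property of the multivariate Gaussian. This paper gives a short, self-contained proof in which every expectation is a finite sum. The entropy and the log-determinant each split into one term per node, and an inequality for a single bit compares them term by term. No auxiliary noise, differential entropy, Gaussian integral, or conjugate duality is needed. The conclusion is slightly stronger than the original: the constant $2\pi e$ is replaced by $16$.**

***Index Terms*—Binary entropy, chain rule, log-determinant relaxation, log partition function, Markov random field.**

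## I. Introduction

Binary Markov random fields describe dependent two-state variables in signal processing, statistics, and physics. Their normalizing constants are sums over exponentially many configurations, and on graphs with cycles these sums are generally intractable. Upper bounds that can be computed by convex optimization are therefore useful substitutes.

One such bound is the log-determinant relaxation of Wainwright and Jordan [1, Theorem 1], which first appeared in [2]. Its derivation has two parts. Conjugate duality reduces the problem to an upper bound on entropy. That bound is then obtained by adding uniform noise to the binary vector and comparing the result with a Gaussian of the same covariance. The scalar form of this smoothing argument is attributed to Djackov, Massey, and Willems; see Rioul [3] and Tamir [4] for its history and later developments. Other tractable entropy bounds have since been built from the chain rule [5] and from quantum entropy [6], [7], but they lead to different relaxations. The proofs of the log-determinant bound known to us all use the Gaussian comparison.

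The contribution of this paper is a proof that works directly with the binary variables, revealing them one at a time. The entropy is the sum of their conditional entropies, and the determinant is the product of its Gram–Schmidt pivots. Each pivot is at least $1/12$ plus the error of a linear prediction of the next bit, and a bit that can be predicted well has little entropy. Comparing the two decompositions term by term gives the theorem.

The ingredients have precedents. The closest is the work of Ordentlich and Shayevitz [8, Lemma 3 and Theorem 4], who use the chain rule to bound the entropy of a binary vector through the sum of its successive conditional variances. They trace the underlying scalar inequality to Wyner [9]. The first step of our Lemma 1 is the familiar comparison of Shannon entropy with Rényi entropy of order $1/2$, used for instance by Arıkan [10]. The interpretation of pivots as linear prediction errors is classical. What we add is the observation that these facts combine to prove the theorem of [1], with a smaller constant. All of the steps are proved below.

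Section II fixes notation. Section III contains the two lemmas and the theorem. Section IV compares the argument with the Gaussian one, and the Appendix identifies the best constant in the entropy bound.

## II. Background and Problem Setup

We first describe the model, and then the matrix that appears in the relaxation. The notation follows [1]. Logarithms are natural, and $0\log 0=0$.

### A. Binary Markov Random Fields

For $x\in\{0,1\}^n$, let $\phi(x)\in\mathbb{R}^d$, with $d=n+\binom n2$, list the monomials $x_s$ and $x_sx_t$, $s<t$. A parameter $\theta\in\mathbb{R}^d$ defines a distribution and its *log partition function* by

$$
p(x;\theta)=e^{\langle\theta,\phi(x)\rangle-A(\theta)},\qquad A(\theta)=\log\sum_{x\in\{0,1\}^n}e^{\langle\theta,\phi(x)\rangle}. \tag{1}
$$

This is the pairwise model on the complete graph $K_n$. Other graphs correspond to taking $\theta_{st}=0$ on the missing edges.

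The *marginal polytope* $\mathrm{MARG}(K_n)$ consists of the vectors $\mathbb{E}\,\phi(X)$, as $X$ ranges over all random vectors in $\{0,1\}^n$. If $X$ has mass function $p$, its entropy is $H(X)=-\mathbb{E}\log p(X)$.

### B. Moment Matrices

For $\mu\in\mathbb{R}^d$, let $M_1[\mu]$ be the symmetric matrix indexed by $0,1,\dots,n$ with entries

$$
M_1[\mu]_{00}=1,\qquad M_1[\mu]_{0s}=M_1[\mu]_{ss}=\mu_s,\qquad M_1[\mu]_{st}=\mu_{st}
$$

for $1\le s\le n$ and $s<t\le n$. Set

$$
N[\mu]:=M_1[\mu]+\tfrac1{12}\,\mathrm{blkdiag}[0,I_n],
$$

so that for $a=(a_0,\dots,a_n)$,

$$
a^TN[\mu]a=a^TM_1[\mu]a+\tfrac1{12}\sum_{s=1}^n a_s^2. \tag{2}
$$

If $M_1[\mu]\succeq0$, then $N[\mu]$ is positive definite: the right side of (2) is positive when one of $a_1,\dots,a_n$ is nonzero, and equals $a_0^2$ otherwise. This applies in particular to $\mu=\mathbb{E}\,\phi(X)$, because $X_s^2=X_s$ gives

$$
a^TM_1[\mu]a=\mathbb{E}\big[(a_0+a_1X_1+\dots+a_nX_n)^2\big]\ge0. \tag{3}
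$$

## III. Log-Determinant Relaxation

We bound the entropy of one bit, then the entropy of $n$ bits, and finally the log partition function.

### A. Entropy of a Single Bit

Write $h(u)=-u\log u-(1-u)\log(1-u)$.

*Lemma 1 [Single-Bit Bound]:* For every $u\in[0,1]$,

$$
h(u)\le\tfrac12\log\big(u(1-u)+\tfrac1{12}\big)+\log4 .
$$

*Proof:* Put $\sigma=\sqrt{u(1-u)}$. For $0<u<1$, concavity of the logarithm gives

$$
h(u)=2\Big[u\log\tfrac1{\sqrt u}+(1-u)\log\tfrac1{\sqrt{1-u}}\Big]\le2\log\big(\sqrt u+\sqrt{1-u}\big)=\log(1+2\sigma).
$$

At $u=0$ and $u=1$, both $h(u)$ and $\log(1+2\sigma)$ vanish. The claim follows because

$$
16\big(\sigma^2+\tfrac1{12}\big)-(1+2\sigma)^2=\tfrac13(6\sigma-1)^2\ge0. \qquad\square
$$

### B. Discrete Entropy Bound

*Lemma 2 [Entropy Bound]:* Let $X$ be any random vector in $\{0,1\}^n$, and let $\mu=\mathbb{E}\,\phi(X)$. Then

$$
H(X)\le\tfrac12\log\det N[\mu]+n\log4 .
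$$

*Proof:* Apply Gram–Schmidt, without normalization, to the standard basis in the inner product defined by $N[\mu]$. The resulting vectors are the rows of a lower triangular matrix $L$ with unit diagonal, and

$$
L\,N[\mu]\,L^T=\mathrm{diag}(1,d_1,\dots,d_n),\qquad\text{so}\qquad\det N[\mu]=d_1\cdots d_n .
$$

Let $P_k=\mathbb{P}(X_k=1\mid X_1,\dots,X_{k-1})$. Row $k$ of $L$ has the form $(a_0,\dots,a_{k-1},1,0,\dots,0)$. Writing $C_k=a_0+a_1X_1+\dots+a_{k-1}X_{k-1}$, we obtain from (2) and (3) that

$$
d_k\ \ge\ \mathbb{E}\big[(X_k+C_k)^2\big]+\tfrac1{12}\ \ge\ \mathbb{E}\big[P_k(1-P_k)\big]+\tfrac1{12}. \tag{4}
$$

For the second inequality, condition on $X_1,\dots,X_{k-1}$. Then $C_k$ is constant, so the second moment of $X_k+C_k$ is at least its variance $P_k(1-P_k)$.

Factoring $p(x)=\prod_k p(x_k\mid x_1,\dots,x_{k-1})$ gives the chain rule $H(X)=\sum_k\mathbb{E}\,h(P_k)$. By Lemma 1, concavity of the logarithm, and (4),

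$$
H(X)-n\log4\ \le\ \tfrac12\sum_{k=1}^n\mathbb{E}\log\big(P_k(1-P_k)+\tfrac1{12}\big)\ \le\ \tfrac12\sum_{k=1}^n\log d_k\ =\ \tfrac12\log\det N[\mu]. \qquad\square
$$

### C. Bound on the Log Partition Function

We can now state the main result. Theorem 1 of [1] is the same statement with $\frac n2\log(2\pi e)$ in place of $\frac n2\log16$. Since $2\pi e>2\cdot3\cdot2.7>16$, it follows from the version below.

*Theorem 1:* Let $\theta\in\mathbb{R}^d$, and let $\mathrm{OUT}(K_n)\subset\mathbb{R}^d$ be any compact convex set containing $\mathrm{MARG}(K_n)$. Then

$$
A(\theta)\le\max_{\substack{\mu\in\mathrm{OUT}(K_n)\\ M_1[\mu]\succeq0}}\Big\{\langle\theta,\mu\rangle+\tfrac12\log\det\Big[M_1[\mu]+\tfrac1{12}\,\mathrm{blkdiag}[0,I_n]\Big]\Big\}+\tfrac n2\log16 . \tag{5}
$$

The objective is strictly concave on the feasible set, and the maximum is attained at exactly one point.

*Proof:* Let $X$ have distribution $p(\cdot\,;\theta)$. The vector $\bar\mu=\mathbb{E}\,\phi(X)$ is feasible, since it lies in $\mathrm{MARG}(K_n)$ and satisfies (3). Taking the expectation of $\log p(X;\theta)$ in (1) and applying Lemma 2 gives

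$$
A(\theta)=\langle\theta,\bar\mu\rangle+H(X)\le\langle\theta,\bar\mu\rangle+\tfrac12\log\det N[\bar\mu]+\tfrac n2\log16, \tag{6}
$$

which proves the bound.

The remaining assertions follow by the standard argument. The feasible set is nonempty, compact, and convex, and $N[\mu]$ is positive definite on it. The objective is therefore continuous and attains its maximum. If $\mu\ne\nu$ are feasible, then $N[\mu]\ne N[\nu]$, so the eigenvalues $\lambda_0,\dots,\lambda_n$ of $N[\mu]^{-1/2}N[\nu]N[\mu]^{-1/2}$ are positive and not all equal to one. Since $N$ is affine,

$$
\log\det N[(1-t)\mu+t\nu]=\log\det N[\mu]+\sum_{i=0}^n\log(1-t+t\lambda_i),
$$

and this is strictly concave in $t\in[0,1]$. Hence the objective is strictly concave and its maximizer is unique. $\square$

## IV. Discussion

The proof differs from that of [1] in two ways. The first is that the identity in (6) replaces conjugate duality. This identity is standard and would shorten the Gaussian proof equally well, so the fair comparison is between the two proofs of the entropy bound.

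The second difference lies there. The Gaussian route constructs a continuous vector $X+U$, shows that its differential entropy equals $H(X)$, and computes its covariance. It then applies the Gaussian maximum entropy theorem and uses a Schur complement to return to $N[\mu]$. The usual proof of the maximum entropy theorem in turn needs Jensen's inequality and the $n$-dimensional Gaussian integral, which is evaluated by diagonalizing a quadratic form. Thus the two main tools of Section III, concavity of the logarithm and one diagonalization, are already present inside that route. Applied directly to $X$ and $N[\mu]$, they need only the chain rule and one perfect square to finish the proof, and all of the continuous steps drop out.

The bound also improves by $\frac12\log(\pi e/8)\approx0.033$ per node. The change is additive, so the approximate marginals produced by the relaxation are the same as in [1].

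The smoothing argument keeps one advantage: it applies to all integer-valued vectors with finite second moments, whereas Lemma 1 is specific to bits. Lemma 2 places no restriction on the distribution of the bits, however, so it also applies to variables on larger finite alphabets once they are encoded by indicators.

## Appendix

### Best Constant in the Entropy Bound

This appendix is not needed for Theorem 1. Define

$$
c_*=\max_{0\le u\le1}\frac{e^{2h(u)}}{u(1-u)+\frac1{12}} .
$$

Lemma 1 shows that $c_*\le16$, and taking $u=1/2$ shows that $c_*\ge12$. By definition, Lemma 1 holds with $\frac12\log c_*$ in place of $\log4$. The proof of Lemma 2 then gives

$$
H(X)\le\tfrac12\log\det N[\mu]+\tfrac n2\log c_*, \tag{7}
$$

and so (5) holds with $c_*$ in place of $16$.

For every $n$, the constant in (7) is the smallest possible. Let the bits be independent with common mean $u$, where $u$ attains $c_*$. In terms of the standard basis $e_0,\dots,e_n$, the Gram–Schmidt vectors are $e_0$ and $e_k-ue_0$ for $1\le k\le n$. Hence $d_k=u(1-u)+\frac1{12}$ for each $k$. Since $H(X)=nh(u)$, equality holds in (7).
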